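\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{Assumption}[lemma]{Assumption}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\lv{\underline{v}}
\def\uv{\overline{v}}

\title{Values for Number Guessing Games with Discontinuous Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper describes what remains of the existence results of Feinberg, Kasyanov, and Zgurovsky for the number guessing game when the payoff is discontinuous. The players choose numbers $a\ge t$ and $b\ge 0$, where $t$ is a handicap, and the first player pays $\varphi(a-b)$. Let $\varphi$ be any locally bounded Borel function with $\varphi(s)\to\pm\infty$ as $s\to\pm\infty$. We prove that the upper value at each handicap is at most the lower value at every larger handicap. Hence the value exists for all but countably many $t$. On a compact interval of handicaps there are no other restrictions: all functions interlacing in this way are the lower and upper values for some $\varphi$ of locally bounded variation. Every handicap without a value is an integer affine combination of discontinuity points of $\varphi$, and this bound is attained on $[0,1)$ by step functions. In particular, there is a step function for which the game has no value on a dense subset of $[0,1)$, and neither player has an optimal strategy for any $t\in[0,1)$.
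\end{abstract}

\section{Introduction}\label{sec:intro}

This paper examines the role of continuity in the number guessing game of Feinberg, Kasyanov, and Zgurovsky~\cite[Section 4]{FKZ}. In that game Players I and II choose $a,b\in[0,+\infty)$, and Player II receives $\varphi(a-b)$ from Player I. By \cite[Proposition 4.2(c)]{FKZ}, the game has a value and a solution in mixed strategies if $\varphi$ is continuous, tends to $\pm\infty$ at $\pm\infty$, and is the sum of an increasing function and a bounded function. For the existence of the value, continuity can be relaxed to lower or upper semi-continuity \cite[Theorem 3.4 and Corollary 3.6]{FKZ}. We ask how much is true if $\varphi$ is only measurable.

The answer becomes exact when $\varphi$ is considered together with its translates $\varphi(\cdot+t)$. Equivalently, Player~I has a \emph{handicap} $t$ and must choose $a\ge t$. Let $v^\flat(t)$ and $v^\sharp(t)$ be the lower and upper values, and call $t$ \emph{exceptional} if they differ. For locally bounded Borel functions $\varphi$ tending to $\pm\infty$ at $\pm\infty$ we obtain the following results.
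\begin{itemize}
\item[(i)] If $t<t'$, then $v^\flat(t)\le v^\sharp(t)\le v^\flat(t')$. Thus at most countably many handicaps are exceptional (Theorem~\ref{th:interlace} and Corollary~\ref{cor:countable}).
\item[(ii)] On a compact interval, every pair of real-valued functions satisfying these inequalities is the pair of lower and upper values for some $\varphi$ (Theorem~\ref{th:realize}). On the whole line, every countable set is the set of exceptional handicaps for some $\varphi$ (Example~\ref{ex:countable}).
\item[(iii)] Each exceptional handicap is a finite sum $\sum k_is_i$, where the $s_i$ are discontinuity points of $\varphi$ and the $k_i$ are integers with $\sum k_i=1$ (Theorem~\ref{th:location}).
\item[(iv)] For every finitely generated group $H$ with $\Z\subset H\subset\R$ there is a step function with jumps in $H$ whose exceptional handicaps in $[0,1)$ are exactly the points of $H$ in $[0,1)$. If $H\not\subset\Q$, these points are dense in $[0,1)$, and neither player has a solution for any $t\in[0,1)$ (Theorem~\ref{th:step} and Corollary~\ref{cor:group}).
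\end{itemize}
The functions in (ii) and (iv) satisfy every hypothesis of \cite[Proposition 4.2(c)]{FKZ} except continuity. So the two conclusions of that proposition behave differently. The value survives the loss of continuity outside a countable set of handicaps, while solutions can disappear on an entire interval.

The first example of a bounded Borel game on the square with a step payoff and no value that we know of is due to Sion and Wolfe~\cite{SW}, and its payoff depends only on $a-b$. Boudreau and Schwartz~\cite{BS} show that a specific small change of this game restores equilibria, and Aspect and Ewerhart~\cite{AE} study its finite approximations. Ferguson and Melolidakis~\cite{FM} solve a parametric betting game that has a value in nearly all cases, but not in all. These works are the closest to ours, and they concern particular payoff functions. Statement (i) shows that, for number guessing games, nonexistence of the value is confined to a countable set of parameters whatever the discontinuities are. Statement (iv) shows that these parameters need not be isolated, even for step functions.

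The general existence theorems for discontinuous games of Dasgupta and Maskin~\cite{DM} and Reny~\cite{Reny} restrict the behavior of the payoffs at their discontinuities. Holzman~\cite{Hol} characterizes the win-lose games all of whose subgames have values; a single jump of a win-lose function $\varphi$ violates his condition. Arbitrary bounded payoffs can be handled with finitely additive strategies; see Khan et al.~\cite{KPS}. Here strategies are countably additive, as in \cite{FKZ}.

Two ingredients of our proofs have known origins. Randomization is a classical way to smooth a payoff; see Parthasarathy~\cite{Par}, where one player is restricted to absolutely continuous strategies, and the perturbation argument for Colonel Blotto games in Bichler and Ghosh~\cite{BG}. For (i) we observe that either player can carry out the same smoothing, at the cost of an arbitrarily small change of the handicap. For (ii) and (iv) we make one number simulate three. This uses a high-stakes matching pennies game, as in the reduction of graphical games to games with few players by Daskalakis et al.~\cite{DGP}. Our simulation has to be exact, translation invariant, and valid for an interval of handicaps at once.

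Section~\ref{sec:def} contains the definitions and two lemmas. Results (i)--(iii) are stated in Section~\ref{sec:main}, and step functions are treated in Section~\ref{sec:step}. The longer proofs are collected in Section~\ref{sec:proofs}.

\section{Definitions and Preliminary Results}\label{sec:def}

For a Borel set $A\subset\R^d$, we write $\P(A)$ for the set of Borel probability measures on $A$. The one-sided limits of a function $f$ are $f(s-)$ and $f(s+)$, and $\one$ denotes an indicator. Finite sets are regarded as countable.

\begin{Assumption}\label{as:main}
The function $\varphi:\R\to\R$ is Borel measurable and bounded on bounded sets. The limits $m_-:=\lim_{s\to-\infty}\varphi(s)\in[-\infty,+\infty)$ and $m_+:=\lim_{s\to+\infty}\varphi(s)\in(-\infty,+\infty]$ exist, and $m_-\le m_+$.
\end{Assumption}

This assumption is in force throughout the section. The case described in the introduction is $m_\pm=\pm\infty$.

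\begin{definition}{\rm (Game with a handicap). For $t\in\R$, the game $\Gamma_t$ has the decision set $[t,+\infty)$ for Player I, the decision set $[0,+\infty)$ for Player II, and the payoff $c(a,b):=\varphi(a-b)$, which Player I minimizes.}
\end{definition}

The function $\varphi$ is bounded below on each right half-line and bounded above on each left half-line. Hence $\Gamma_t$ is a game in the sense of \cite[Definition 2.1]{FKZ}. For strategies $\mu\in\P([t,+\infty))$ and $\nu\in\P([0,+\infty))$ we may define
\[
\hat c(\mu,b):=\int\varphi(a-b)\,\mu(da),\qquad \hat c(a,\nu):=\int\varphi(a-b)\,\nu(db),
\]
\[
\hat c^\sharp(\mu):=\sup_{b\ge0}\hat c(\mu,b),\qquad \hat c^\flat_t(\nu):=\inf_{a\ge t}\hat c(a,\nu).
\]

\begin{definition}{\rm (Values and solutions; \cite[Section 2]{FKZ}). A strategy is \emph{sensible} if, against each strategy of the opponent, the positive part or the negative part of $c$ is integrable. The \emph{upper value} $v^\sharp(t)$ is the infimum of $\hat c^\sharp$, and the \emph{lower value} $v^\flat(t)$ is the supremum of $\hat c^\flat_t$, over the sensible strategies in $\Gamma_t$. A sensible strategy attaining the respective bound is a \emph{solution} for that player. The game \emph{has a value} if $v^\flat(t)=v^\sharp(t)$. The \emph{exceptional set} is
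\[
\mathcal{E}(\varphi):=\{t\in\R:\ v^\flat(t)<v^\sharp(t)\}.
\]}
\end{definition}

Let $\uv(t)$ and $\lv(t)$ be the same infimum and supremum taken over strategies with bounded supports. Such strategies are sensible, and pure strategies give finite bounds. Together with Fubini's theorem, this yields
\begin{equation}\label{eq:four}
-\infty<\lv(t)\le v^\flat(t)\le v^\sharp(t)\le\uv(t)<+\infty .
\end{equation}
Our existence results are proved for $\lv$ and $\uv$, and the bounds in our counterexamples hold for all strategies. Thus no conclusion depends on the restriction to sensible strategies.

The only minimax theorem that we use is Ville's \cite{Ville}: a zero-sum game with a continuous payoff on a product of two compact intervals has a value, and both players have optimal mixed strategies.

\begin{lemma}\label{lem:bounds}
For all $t\in\R$, $m_-\le\lv(t)\le\uv(t)\le m_+$.
\end{lemma}
\begin{proof}
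Let $m_+<w<+\infty$. Since $m_-\le m_+$, the function $\max\{\varphi-w,0\}$ is bounded and has bounded support. Let $C$ be its Lebesgue integral. The uniform distribution $\mu$ on $[t,t+n]$ satisfies $\hat c^\sharp(\mu)\le w+C/n$. Hence $\uv(t)\le m_+$. The bound for $\lv(t)$ is symmetric.
\end{proof}

The next lemma reduces the game to a bounded region, uniformly for bounded handicaps.

\begin{lemma}\label{lem:trunc}
Let $m_-<w<m_+$, $\eta>0$, and $t_0>0$. For all sufficiently large $n_0$, the following statements hold for every $t\in[-t_0,t_0]$:
\begin{itemize}
\item[\rm(a)] if $\mu\in\P([t,+\infty))$ and $\hat c(\mu,b)\le w-\eta$ for all $b\in[0,n_0]$, then $\hat c^\sharp(\mu')\le w$ for some $\mu'\in\P([t,n_0])$;
\item[\rm(b)] if $\nu\in\P([0,+\infty))$ and $\hat c(a,\nu)\ge w+\eta$ for all $a\in[t,n_0]$, then $\hat c^\flat_t(\nu')\ge w$ for some $\nu'\in\P([0,n_0])$.
\end{itemize}
\end{lemma}
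\begin{proof}
Subtracting $w$ from $\varphi$, we may assume that $w=0$. Choose $R>t_0$ and $\delta,C>0$ such that $\varphi\ge\delta$ on $[R,+\infty)$, $\varphi\le-\delta$ on $(-\infty,-R]$, and $|\varphi|\le C$ on $[-R,R]$. Put $p:=\delta/(C+\delta)$, take a positive integer $k$ with $C/k\le\min\{\eta,\delta p\}$, and let $n_0\ge 2kR$.

(a) The inequality $\hat c(\mu,0)\le0$ gives $\mu([t,R])\ge p$. The intervals $(n-R,n+R)$, $n=2R,4R,\dots,2kR$, are disjoint. Fix $n$ for which the interval has $\mu$-measure at most $1/k$. If $0\le b\le n$, then
\[
\int_{[t,n]}\varphi(a-b)\,\mu(da)=\hat c(\mu,b)-\int_{(n,+\infty)}\varphi(a-b)\,\mu(da)\le-\eta+C\mu((n,n+R))\le0 .
\]
If $b>n$, then
\[
\int_{[t,n]}\varphi(a-b)\,\mu(da)\le-\delta\mu([t,n-R])+C\mu((n-R,n])\le-\delta p+C/k\le0 .
\]
So we may take for $\mu'$ the measure $\mu$ conditioned on $[t,n]$.

(b) The substitution $a'=b-t$, $b'=a-t$ interchanges the players and leads to the game with the function $s\mapsto-\varphi(-s)$ and the handicap $-t$. Apply (a) to this game and increase $n_0$ by $t_0$.
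\end{proof}

\section{Main Results and Discussion}\label{sec:main}

The three theorems of this section are proved in Section~\ref{sec:proofs}. The first one says that an arbitrarily small change of the handicap in a player's favor is worth at least as much as knowing the opponent's mixed strategy.

\begin{theorem}\label{th:interlace}{\rm (Interlacing of the lower and upper values).}
If Assumption~\ref{as:main} holds and $t<t'$, then $\uv(t)\le\lv(t')$. In particular, $v^\sharp(t)\le v^\flat(t')$.
\end{theorem}

It follows that the four functions in \eqref{eq:four} are nondecreasing and have the same one-sided limits. We denote these limits by $v(t-)$ and $v(t+)$.

\begin{corollary}\label{cor:countable}{\rm (Existence of a value).}
If Assumption~\ref{as:main} holds, then $\Gamma_t$ has a value for all $t$ outside a countable set. Moreover, for $t_1<t_2$,
\[
\sum_{t_1<t<t_2}\bigl(v^\sharp(t)-v^\flat(t)\bigr)\le v^\flat(t_2)-v^\sharp(t_1).
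\]
\end{corollary}
\begin{proof}
The open intervals $(v^\flat(t),v^\sharp(t))$, $t_1<t<t_2$, are disjoint subsets of $[v^\sharp(t_1),v^\flat(t_2)]$.
\end{proof}

\begin{remark}
{\rm The condition $m_-\le m_+$ is necessary. If it fails and the rest of Assumption~\ref{as:main} holds, then $\varphi$ is bounded. Letting $b\to+\infty$ or $a\to+\infty$, we get $\hat c^\sharp(\mu)\ge m_->m_+\ge\hat c_t^\flat(\nu)$ for all $\mu$ and $\nu$, so every handicap is exceptional.}
\end{remark}

We next locate the exceptional handicaps. Let $S_\varphi$ be the set of discontinuity points of $\varphi$. For $S\subset\R$, let
\[
\langle S\rangle:=\Bigl\{\sum_{i=1}^nk_is_i:\ n\ge1,\ s_i\in S,\ k_i\in\Z,\ \sum_{i=1}^nk_i=1\Bigr\}
\]
be the set of \emph{integer affine combinations} of points of $S$.

\begin{theorem}\label{th:location}{\rm (Location of the exceptional set).}
If Assumption~\ref{as:main} holds and $t\notin\langle S_\varphi\rangle$, then $v(t-)=v(t+)$. In particular, $\mathcal{E}(\varphi)\subset\langle S_\varphi\rangle$.
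\end{theorem}

For example, under Assumption~\ref{as:main} the game $\Gamma_0$ considered in \cite{FKZ} has a value if all discontinuity points of $\varphi$ are odd integers, or if they are linearly independent over $\Q$. The sizes and directions of the jumps, and the values of $\varphi$ at these points, play no role.

The following converse shows that, on a compact interval, Theorem~\ref{th:interlace} is all that can be said about the lower and upper values.

\begin{theorem}\label{th:realize}{\rm (Characterization of the lower and upper values on a compact interval).}
For real numbers $t_1<t_2$ and functions $L,U:[t_1,t_2]\to\R$, the following statements are equivalent:
\begin{itemize}
\item[\rm(a)] $L\le U$, and $U(t)\le L(t')$ whenever $t_1\le t<t'\le t_2$;
\item[\rm(b)] $v^\flat=L$ and $v^\sharp=U$ on $[t_1,t_2]$ for some $\varphi$ satisfying Assumption~\ref{as:main};
\item[\rm(c)] $v^\flat=L$ and $v^\sharp=U$ on $[t_1,t_2]$ for some $\varphi$ of locally bounded variation that is the sum of a strictly increasing linear function and a bounded function.
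\end{itemize}
\end{theorem}

We do not know whether (a) and (b) remain equivalent when $[t_1,t_2]$ is replaced with $\R$. The possible exceptional sets, however, are easy to describe on the whole line. By Corollary~\ref{cor:countable} and the next example, they are exactly the countable sets.

\begin{example}\label{ex:countable}
{\rm Let $D\subset\R$ be a countable set with distinct elements $d_1,d_2,\dots$, and let
\[
\psi(s):=s+\sum_k2^{-k}\one\{d_k\le s\},\qquad \varphi(s):=\psi(s)+\one\{s\in\Q\}-\one\{s\in\sqrt2\,\Q\}.
\]
Then $v^\flat(t)=\psi(t-)$ and $v^\sharp(t)=\psi(t)$ for all $t\in\R$, so $\mathcal{E}(\varphi)=D$. Neither player has a solution for any $t$.

Indeed, the uniform distributions on $[t,t+\eps]$ and $[0,\eps]$ show that $\uv(t)\le\psi(t+\eps)$ and $\lv(t)\ge\psi(t-\eps)$ for all $\eps>0$. Take distinct nonzero rationals $q_n\uparrow t$, and put $b_n:=t-q_n$. If $a>t$, then $a-b_n\in\sqrt2\,\Q$ for at most one $n$, so $\liminf_n\varphi(a-b_n)\ge\psi(a-)>\psi(t)$. Also $\varphi(t-b_n)\to\psi(t-)+1>\psi(t)$. By Fatou's lemma, $\hat c^\sharp(\mu)>\psi(t)$ for every $\mu\in\P([t,+\infty))$. Likewise, take distinct nonzero $a_n\in\sqrt2\,\Q$ with $a_n\downarrow t$. Then $\limsup_n\varphi(a_n-b)<\psi(t-)$ for all $b\ge0$, and $\hat c^\flat_t(\nu)<\psi(t-)$ for every $\nu$.}
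\end{example}

\section{Games with Step Payoff Functions}\label{sec:step}

The function in Example~\ref{ex:countable} is nowhere continuous. In this section we show that a dense exceptional set and the absence of solutions also occur for payoffs of the Sion--Wolfe type. By a \emph{step function} we mean a function on $\R$ that has finitely many discontinuities in each bounded interval, is constant between them, and is left- or right-continuous at each of them.

Let $\Theta\subset\R$ be a nonempty finite set. Let $N,\theta_1,\theta_2,\dots$ be independent random variables, where each $\theta_i$ is uniform on $\Theta$ and $\Pr(N=n)=2^{-n-1}$ for $n=0,1,\dots$. Define
\begin{equation}\label{eq:h}
Z:=\theta_1+\dots+\theta_N,\qquad h(s):=\E\lfloor s+Z\rfloor .
\end{equation}
The function $h$ is nondecreasing and right-continuous, and $h(s)-h(s-)=\Pr(s+Z\in\Z)$.

\begin{theorem}\label{th:step}{\rm (A step payoff function with explicit lower and upper values).}
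For every nonempty finite set $\Theta\subset\R$ there is a step function $\varphi$ such that $S_\varphi\subset\Z\cup(\Z-\Theta)$, $\varphi(s)=\lfloor s\rfloor$ for all large $|s|$, and
\[
v^\flat(t)=h(t-),\qquad v^\sharp(t)=h(t),\qquad t\in[0,1).
\]
If $\Theta$ contains an irrational number, then neither player has a solution in $\Gamma_t$ for any $t\in[0,1)$.
\end{theorem}

The proof is given in Subsection~\ref{sub:constr}.

\begin{example}
{\rm For $\Theta=\{-\sqrt2\}$ we obtain a step function for which
\[
v^\sharp(t)=\sum_{n=0}^\infty2^{-n-1}\lfloor t-n\sqrt2\rfloor,\qquad t\in[0,1).
\]
If $t$ is the fractional part of $n\sqrt2$ for some $n=0,1,\dots$, then $v^\sharp(t)-v^\flat(t)=2^{-n-1}$. For all other $t\in[0,1)$ the value exists, but neither player can attain it.}
\end{example}

The next corollary shows that the inclusion in Theorem~\ref{th:location} can be an equality on $[0,1)$.

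\begin{corollary}\label{cor:group}{\rm (Sharpness of Theorem~\ref{th:location}).}
Let $H$ be a finitely generated additive group with $\Z\subset H\subset\R$. There is a step function $\varphi$ with $\varphi(s)=\lfloor s\rfloor$ for all large $|s|$ such that $\langle S_\varphi\rangle=H$ and $\mathcal{E}(\varphi)\cap[0,1)=H\cap[0,1)$. If $H\not\subset\Q$, then neither player has a solution for any $t\in[0,1)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:step} to a finite generating set $\Theta=-\Theta$ of $H$. The atoms of $Z$ are exactly the points of $H$, so $h(t)>h(t-)$ if and only if $t\in H$. Clearly $\langle S_\varphi\rangle\subset H$. Since $S_\varphi$ contains two consecutive integers, $\langle S_\varphi\rangle$ is a group containing $\Z$. It contains $H\cap[0,1)$ by Theorem~\ref{th:location}, and so it equals $H$.
\end{proof}

\begin{remark}
{\rm Theorem~\ref{th:step} does not rely on the unboundedness of $\varphi$. If the two tails in \eqref{eq:phi} below are replaced with the adjacent constants, the proof is unchanged. This gives a bounded step function with finitely many jumps in total, for which the statements about values and solutions still hold.}
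\end{remark}

\section{Proofs}\label{sec:proofs}

Subsection~\ref{sub:exist} proves the existence results. Subsection~\ref{sub:sim} establishes a simulation lemma, and Subsection~\ref{sub:constr} applies it to Theorems~\ref{th:realize} and \ref{th:step}.

\subsection{Proofs of Theorems~\ref{th:interlace} and \ref{th:location}}\label{sub:exist}

\begin{proof}[Proof of Theorem~\ref{th:interlace}]
Suppose that $\lv(t')<w<\uv(t)$. Then $m_-<w<m_+$ by Lemma~\ref{lem:bounds}. Take $n_0>0$ from Lemma~\ref{lem:trunc} with $\eta:=w-\lv(t')$ and $t_0:=|t|+1$. Choose $n_1>t$ such that $\varphi\ge w$ on $[n_1-n_0,+\infty)$.

Let $\eps:=t'-t$, and let $\xi$ be uniform on $[0,\eps]$. The function $\tilde\varphi(s):=\E\varphi(s+\xi)$ is continuous because $\varphi$ is locally bounded. By Ville's theorem, there are a number $u$ and random variables $\alpha\in[t,n_1]$ and $\beta\in[0,n_0]$, which we take independent of $\xi$, such that
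\[
\E\tilde\varphi(\alpha-b)\le u\le\E\tilde\varphi(a-\beta),\qquad a\in[t,n_1],\ b\in[0,n_0].
\]
Let $\nu\in\P([0,n_0+\eps])$ be the law of $\beta+\eps-\xi$. If $t'\le a\le n_1+\eps$, then $\hat c(a,\nu)=\E\tilde\varphi(a-\eps-\beta)\ge u$. If $a>n_1+\eps$, then $\hat c(a,\nu)\ge w$. Thus $\min\{u,w\}\le\lv(t')=w-\eta$, which means that $u\le w-\eta$.

Let $\mu\in\P([t,+\infty))$ be the law of $\alpha+\xi$. Then $\hat c(\mu,b)=\E\tilde\varphi(\alpha-b)\le w-\eta$ for $b\in[0,n_0]$. Lemma~\ref{lem:trunc}(a) gives $\uv(t)\le w$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:location}]
Put $S:=S_\varphi$ if $S_\varphi\ne\emptyset$, and $S:=\{t+1\}$ otherwise. In both cases $t\notin\langle S\rangle$. For $\kappa>0$, the set $S^\kappa$ of points at which the oscillation of $\varphi$ is at least $\kappa$ is closed, and $S_\varphi=\bigcup_{n\ge1}S^{1/n}$. Hence $S$ is $\sigma$-compact, and so is the group $H$ generated by $S-S$. Fix $s_0\in S$. Since $\langle S\rangle=s_0+H$, we have $s_0\notin t+H$. Choose compact sets $E_1\subset E_2\subset\cdots$ with $t\in E_1$ and $\bigcup_kE_k=t+H$, and let $d_k$ denote the distance to $E_k$.

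Suppose that $v(t-)<w<w'<v(t+)$. For all $\eps\in(0,1]$ we have $\uv(t-\eps)\le v(t-)$ and $\lv(t+\eps)\ge v(t+)$. By Lemmas~\ref{lem:bounds} and \ref{lem:trunc}, there are a number $n_0$, independent of $\eps$, and strategies $\mu_\eps\in\P([t-\eps,n_0])$ and $\nu_\eps\in\P([0,n_0])$ such that
\begin{equation}\label{eq:pair}
\hat c^\sharp(\mu_\eps)\le w,\qquad\hat c^\flat_{t+\eps}(\nu_\eps)\ge w'.
\end{equation}
From now on, $\eps\to0$ along a sequence for which $\lambda_\eps:=\mu_\eps\otimes\nu_\eps$ converges weakly to a probability measure $\lambda$ on $Q:=[t-1,n_0]\times[0,n_0]$. Let $\kappa:=(w'-w)/2$, and let $C>0$ bound $|\varphi|$ on $[t-1-n_0,n_0+2]$.

We shall shift the decisions of Player I that lie near $E_k$ to the right, and the decisions of Player II that lie near $E_k-s_0$ to the left. We first choose the neighborhood so that the two shifts almost always agree at the discontinuities. Consider the compact sets
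\[
B:=\{(a,b)\in Q:\ a-b\in S^\kappa\},
\]
\[
D_{k,r}:=\bigl\{(a,b)\in Q:\ \min\{d_k(a),d_k(b+s_0)\}\le r\le\max\{d_k(a),d_k(b+s_0)\}\bigr\}.
\]
The limit $\lim_{k\to\infty}\lim_{r\downarrow0}\one\{(a,b)\in D_{k,r}\}$ equals $1$ if exactly one of the points $a$ and $b+s_0$ lies in $t+H$, and it equals $0$ otherwise. The first case is impossible on $B$, where $a-(b+s_0)\in H$. By dominated convergence, we can fix $k$ and then $r\in(0,d_k(s_0))$ such that $\lambda(B\cap D_{k,r})<\kappa/(2C)$. Choose a relatively open set $O\subset Q$ containing $B\cap D_{k,r}$ whose closure also has $\lambda$-measure less than $\kappa/(2C)$. Then $\lambda_\eps(O)<\kappa/(2C)$ for small $\eps$.

Let $f(s):=\one\{d_k(s)\le r\}$. This function equals $1$ near $t$ and $0$ near $s_0$. Therefore, for small $\eps$,
\[
a+2\eps f(a)\ge t+\eps\ \text{ for all }a\ge t-\eps,\qquad b-2\eps f(b+s_0)\ge0\ \text{ for all }b\ge0 .
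\]
Apply \eqref{eq:pair} to these shifted decisions and integrate. This gives
\begin{equation}\label{eq:shift}
2\kappa=w'-w\le\int_Q\bigl[\varphi(a-b+2\eps f(a))-\varphi(a-b+2\eps f(b+s_0))\bigr]\,\lambda_\eps(da,db).
\end{equation}
The integrand vanishes outside $D_{k,r}$, and it is at most $2C$ on $O$. On the compact set $D_{k,r}\setminus O$ the oscillation of $\varphi$ at $a-b$ is less than $\kappa$. By compactness, $|\varphi(a-b+2\eps)-\varphi(a-b)|\le\kappa$ on this set for all small $\eps$. So the right-hand side of \eqref{eq:shift} is at most $\kappa+2C\lambda_\eps(O)<2\kappa$, a contradiction.
\end{proof}

\subsection{A Simulation Lemma}\label{sub:sim}

We simulate an auxiliary game in which each player chooses three numbers. Let $g_{ij}:\R\to\R$, $i,j\in\{0,1,2\}$, be locally bounded Borel functions, and let
\begin{equation}\label{eq:g}
g(x,y):=\sum_{i,j=0}^2g_{ij}(x_i-y_j),\qquad x,y\in\R^3 .
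\end{equation}
We write $\hat g(\sigma,y):=\int g(x,y)\,\sigma(dx)$ and $\hat g(x,\tau):=\int g(x,y)\,\tau(dy)$. For $t\in[0,1)$, each player has a small and a large decision set:
\[
\X_t^\circ:=[t,1)\times[0,1)^2,\quad \X_t:=[t,5]\times[-5,5]^2,\qquad \Y^\circ:=[0,1)^3,\quad \Y:=[0,5]\times[-5,5]^2 .
\]

\begin{lemma}\label{lem:sim}
There is a function $\varphi$, given by \eqref{eq:window} and \eqref{eq:phi} below, that satisfies Assumption~\ref{as:main} and has the following properties for every $t\in[0,1)$:
\begin{itemize}
\item[\rm(a)] $\uv(t)\le\sup_{y\in\Y}\hat g(\sigma,y)$ for each $\sigma\in\P(\X_t^\circ)$;
\item[\rm(b)] $\lv(t)\ge\inf_{x\in\X_t}\hat g(x,\tau)$ for each $\tau\in\P(\Y^\circ)$;
\item[\rm(c)] for each $\mu\in\P([t,+\infty))$ there is $\sigma\in\P(\X_t)$ such that $\hat c^\sharp(\mu)\ge\sup_{y\in\Y^\circ}\hat g(\sigma,y)$;
\item[\rm(d)] for each $\nu\in\P([0,+\infty))$ there is $\tau\in\P(\Y)$ such that $\hat c^\flat_t(\nu)\le\inf_{x\in\X_t^\circ}\hat g(x,\tau)$.
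\end{itemize}
\end{lemma}

\begin{proof}
Each player will use five short intervals. The choice of an interval selects a coordinate, and the position within it gives the value of that coordinate. Three of the intervals represent the same coordinate, and mixing among them equalizes the payoffs of the opponent's three coordinates. Penalties deter the players from using other numbers.

\emph{Step 1: the function $\varphi$.} Let $M$ be a positive integer that bounds all $|g_{ij}|$ on $[-10,10]$. The indices $p$ and $q$ range over $\{0,\dots,4\}$. Put
\[
\rho(0):=0,\qquad\rho(1)=\rho(2)=\rho(3):=1,\qquad\rho(4):=2 .
\]
Define vectors $e^p=(e^p_0,e^p_1,e^p_2)$ by $e^0=e^4:=0$ and $e^p_j:=36M(3\cdot\one\{j=p-1\}-1)$ for $p=1,2,3$. The coordinates of each $e^p$ sum to zero. Let
\[
\gamma_{pq}(s):=9g_{\rho(p)\rho(q)}(s)+e^p_{\rho(q)}+e^q_{\rho(p)},\qquad K_n:=153M\cdot5^n,\quad n=0,\dots,5 .
\]
Then $|\gamma_{pq}|\le K_0$ on $[-10,10]$.

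The \emph{window} $I_{pq}$ is the open interval with center $1000p-20q$ and with radius $1$ if $p=q=0$, radius $2$ if $p=0<q$, and radius $4$ if $p\ge1$. The centers are distinct multiples of $20$. The windows with $p=0$ lie in $(-82,1)$, and the others lie in $(916,4004)$. Set
\begin{equation}\label{eq:window}
\varphi(s):=\gamma_{pq}(s-1000p+20q),\qquad s\in I_{pq}.
\end{equation}
For $s$ outside the windows, set
\begin{equation}\label{eq:phi}
\varphi(s):=\begin{cases}
-K_4,&-K_5\le s<-100,\\
-K_2,&-100\le s<0,\\
K_3,&0<s\le200,\\
K_1,&200<s\le K_5,\\
\lfloor s\rfloor,&|s|>K_5 .
\end{cases}
\end{equation}

Call $\zeta\in\R^3$ \emph{admissible} if $\zeta_0+\zeta_1+\zeta_2=0$ and all $|\zeta_j|\le12M$. Such a vector defines a probability distribution $\pi$ on $\{0,\dots,4\}$ by $\pi_0=\pi_4:=1/3$ and $\pi_{j+1}:=1/9+\zeta_j/(108M)$, $j=0,1,2$. Under $\pi$, the map $\rho$ takes each of its values with probability $1/3$, and
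\begin{equation}\label{eq:balance}
\sum_p\pi_pe^p_j=\zeta_j\ \text{ for all }j,\qquad\sum_p\pi_pe^q_{\rho(p)}=0\ \text{ for all }q .
\end{equation}
We shall use that, if $u_0,u_1,u_2\in[-3M,3M]$, then the vector
\begin{equation}\label{eq:zeta}
\zeta_j:=u_0+u_1+u_2-3u_j,\qquad j=0,1,2,
\end{equation}
is admissible.

\emph{Step 2: strategies for Player I.} Call $b\ge0$ \emph{regular} if $b=20q+z$ with $|z|\le3$ for some $q$, and in this case put $j(b):=\rho(q)$ and $z(b):=z$. For all other $b$, put $j(b):=1$ and $z(b):=0$. Note that $z(b)\ge0$ if $j(b)=0$.

Given $\sigma\in\P(\X_t^\circ)$ and an admissible $\zeta$, let $\mu_{\sigma,\zeta}\in\P([t,4001))$ be the law of $a=1000p+x_{\rho(p)}$, where $p\sim\pi$ and $x\sim\sigma$ are independent. We claim that
\begin{equation}\label{eq:claimI}
\hat c(\mu_{\sigma,\zeta},b)\le3\sum_{i=0}^2\int g_{i,j(b)}(x_i-z(b))\,\sigma(dx)+\zeta_{j(b)},\qquad b\ge0 .
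\end{equation}

Let $b=20q+z$ be regular. If $p\ge1$, then $a-b\in I_{pq}$. If $p=0$, then $a-b$ either belongs to $I_{0q}$ or is negative and outside all windows; for $q=0$ this uses $x_0-b<1$. In all cases $\varphi(a-b)\le\gamma_{pq}(x_{\rho(p)}-z)$. Taking expectations and using \eqref{eq:balance}, we obtain \eqref{eq:claimI}.

If $b$ is not regular, it suffices to show that $\hat c(\mu_{\sigma,\zeta},b)\le-K_0$, since the right-hand side of \eqref{eq:claimI} is at least $-21M$. For $p=0$, the number $a-b=x_0-b$ is now negative and outside all windows. There are two cases.
\begin{itemize}
\item If $b\le101$, then $\varphi(a-b)\le-K_2$ for $p=0$. For $p\ge1$ we have $200<a-b<4001$, and so $\varphi(a-b)\le K_1$. The expected payoff is at most $(-K_2+2K_1)/3=-K_1$.
\item If $b>101$, then $\varphi(a-b)\le-K_4$ for $p=0$, and $\varphi(a-b)\le K_3$ for all $p$. The expected payoff is at most $(-K_4+2K_3)/3=-K_3$.
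\end{itemize}
This proves \eqref{eq:claimI}.

\emph{Step 3: strategies for Player II.} Call $a\ge t$ \emph{regular} if $a=1000p+z$, where either $p=0$ and $z<2$, or $p\ge1$ and $|z|\le5$. In this case put $i(a):=\rho(p)$ and $z'(a):=z$. For all other $a$, put $i(a):=1$ and $z'(a):=0$. Note that $z'(a)\ge t$ if $i(a)=0$.

Given $\tau\in\P(\Y^\circ)$ and an admissible $\zeta$, let $\nu_{\tau,\zeta}\in\P([0,81))$ be the law of $b=20q+y_{\rho(q)}$, where $q\sim\pi$ and $y\sim\tau$ are independent. We claim that
\begin{equation}\label{eq:claimII}
\hat c(a,\nu_{\tau,\zeta})\ge3\sum_{j=0}^2\int g_{i(a),j}(z'(a)-y_j)\,\tau(dy)+\zeta_{i(a)},\qquad a\ge t .
\end{equation}

Let $a=1000p+z$ be regular. If $p=0<q$, then $a-b\in I_{0q}$. Otherwise $a-b$ either belongs to $I_{pq}$ or is positive and outside all windows; for $p=q=0$ this uses $a-y_0>-1$. In all cases $\varphi(a-b)\ge\gamma_{pq}(z-y_{\rho(q)})$, and \eqref{eq:claimII} follows from \eqref{eq:balance}.

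If $a$ is not regular, then $a\ge2$, and it suffices to show that $\hat c(a,\nu_{\tau,\zeta})\ge K_0$. Again there are two cases.
\begin{itemize}
\item If $a\le200$, then $\varphi(a-b)=K_3$ for $q=0$. For all $q$ we have $a-b>-100$, and so $\varphi(a-b)\ge-K_2$. The expected payoff is at least $(K_3-2K_2)/3=K_2$.
\item If $a>200$, then $a-b>0$. Hence $\varphi(a-b)\ge-K_0$ always, and $\varphi(a-b)\ge K_1$ when $a-b$ is outside all windows. For $q=0$ the number $a-b$ lies in $(a-1,a]$, and for $q=4$ it lies in $(a-81,a-80]$. Suppose that these intervals meet windows $I_{p'q'}$ and $I_{p''q''}$ respectively. Then $1000p'-20q'$ and $1000p''-20q''+80$ are multiples of $20$ within distance $5$ of $a$, so they coincide. Thus $1000(p'-p'')=80+20q'-20q''\in[0,160]$, which forces $q'=0$. But then $|a-1000p'|\le5$, and $a$ is regular. Therefore one of the two intervals misses all windows. Since $\pi_0=\pi_4=1/3$, the expected payoff is at least $(K_1-2K_0)/3=K_0$.
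\end{itemize}
This proves \eqref{eq:claimII}.

\emph{Step 4: conclusion.} To prove (a), let $u_j$ be the supremum of $\sum_i\int g_{ij}(x_i-z)\,\sigma(dx)$ over $z$ in the $j$th factor of $\Y$, and define $\zeta$ by \eqref{eq:zeta}. By \eqref{eq:claimI},
\[
\uv(t)\le\hat c^\sharp(\mu_{\sigma,\zeta})\le\max_j\,(3u_j+\zeta_j)=u_0+u_1+u_2=\sup_{y\in\Y}\hat g(\sigma,y).
\]
Statement (b) follows in the same way from \eqref{eq:claimII}, with infima in place of suprema.

To prove (c), let $\sigma_i$ be the conditional law of $z'(a)$ under $\mu$ given $i(a)=i$. If this event has measure zero, let $\sigma_i$ be the point mass at $t$. Then $\sigma:=\sigma_0\otimes\sigma_1\otimes\sigma_2\in\P(\X_t)$. Given $y\in\Y^\circ$, put $u_i:=\sum_j\int g_{ij}(z-y_j)\,\sigma_i(dz)$, define $\zeta$ by \eqref{eq:zeta}, and let $\tau$ be the point mass at $y$. The measure $\nu_{\tau,\zeta}$ has finite support, and \eqref{eq:claimII} gives
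\[
\hat c^\sharp(\mu)\ge\int\hat c(a,\nu_{\tau,\zeta})\,\mu(da)\ge\sum_{i=0}^2\mu(\{a:i(a)=i\})(3u_i+\zeta_i)=u_0+u_1+u_2=\hat g(\sigma,y).
\]
Statement (d) follows in the same way from \eqref{eq:claimI}, with $\tau$ the product of the conditional laws of $z(b)$ under $\nu$ given $j(b)=0,1,2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:realize} and \ref{th:step}}\label{sub:constr}

\begin{proof}[Proof of Theorem~\ref{th:realize}]
The implication (c)$\Rightarrow$(b) is immediate, and (b)$\Rightarrow$(a) follows from \eqref{eq:four} and Theorem~\ref{th:interlace}. We prove (a)$\Rightarrow$(c). For $\alpha>0$ and $\beta\in\R$, the game $\Gamma_t$ for the function $s\mapsto\varphi(\alpha s+\beta)$ is isomorphic to the game $\Gamma_{\alpha t+\beta}$ for $\varphi$. So we may assume that $[t_1,t_2]=[0,1/2]$.

For $0\le t<t'\le1/2$, the intervals $(L(u),U(u))$, $t<u\le t'$, are disjoint subsets of $[U(t),U(t')]$. Hence the function
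\[
J(s):=\sum_{u\in[0,1/2],\ u\le s}(U(u)-L(u)),\qquad s\in\R,
\]
is finite, nondecreasing, and right-continuous, and $W:=U-J$ is nondecreasing on $[0,1/2]$. Extend $W$ to $\R$ by the constants $W(0)$ and $W(1/2)$, and put $K:=J(1/2)$. Then $0\le J\le K$, and
\[
U(t)=W(t)+J(t),\qquad L(t)=W(t)+J(t-),\qquad t\in[0,1/2].
\]
Apply Lemma~\ref{lem:sim} to
\begin{align*}
g(x,y):={}&W(x_0-y_0)+J(x_1-y_1)\\
&+K\bigl[\one\{x_1\le y_2\}-\one\{x_0<y_2\}\bigr]-K\bigl[\one\{y_1\le x_2\}-\one\{y_0<x_2\}\bigr].
\end{align*}
The brackets penalize Player I unless $x_1>x_0$, and Player II unless $y_1>y_0$. The function $g$ has the form \eqref{eq:g} with monotone $g_{ij}$. Therefore $\varphi$ has locally bounded variation, and $\varphi(s)-s$ is bounded.

Fix $t\in[0,1/2]$. For $\eps\in(0,1/2)$, let $x^\eps:=(t,t+\eps,0)\in\X_t^\circ$ and $y^\eps:=(0,\eps,t)\in\Y^\circ$. Let $x\in\X_t$ and $y\in\Y$. At $(x^\eps,y)$ the first bracket is nonpositive, and the second equals $\one\{y_1\le0\}$. At $(x,y^\eps)$ the first bracket equals $\one\{x_1\le t\}$, and the second is nonpositive. Thus
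\begin{align}
g(x^\eps,y)&\le W(t)+J(t+\eps-y_1)\one\{y_1>0\}\le W(t)+J(t+\eps),\label{eq:realI}\\
g(x,y^\eps)&\ge W(t)+J(x_1-\eps)+K\one\{x_1\le t\}\ge W(t)+J(t-\eps).\label{eq:realII}
\end{align}
Letting $\eps\downarrow0$ in Lemma~\ref{lem:sim}(a,b), we obtain $\uv(t)\le U(t)$ and $\lv(t)\ge L(t)$.

The first inequalities in \eqref{eq:realI} and \eqref{eq:realII} also show that
\[
\limsup_{\eps\downarrow0}g(x^\eps,y)\le L(t)\ \text{ for each }y\in\Y,\qquad\liminf_{\eps\downarrow0}g(x,y^\eps)\ge U(t)\ \text{ for each }x\in\X_t .
\]
Since $g$ is bounded, Fatou's lemma and Lemma~\ref{lem:sim}(c,d) give $\hat c^\sharp(\mu)\ge U(t)$ and $\hat c^\flat_t(\nu)\le L(t)$ for all strategies $\mu$ and $\nu$ in $\Gamma_t$. In view of \eqref{eq:four}, $v^\sharp(t)=U(t)$ and $v^\flat(t)=L(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:step}]
Let $\ell(s):=\lceil s\rceil-1$ be the left-continuous version of $\lfloor s\rfloor$. Then $\ell(s)\le\lfloor s\rfloor\le\ell(s+\eps)$ for $\eps>0$. Define
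\[
Tf(s):=\frac1{|\Theta|}\sum_{\theta\in\Theta}f(s+\theta),\qquad\chi:=2\ell-T\ell .
\]
The function $\chi$ is a left-continuous step function with jumps in $\Z\cup(\Z-\Theta)$, and $\chi(s+1)=\chi(s)+1$. By \eqref{eq:h} and telescoping,
\begin{equation}\label{eq:resolvent}
\E\chi(s+Z)=\sum_{n=0}^\infty2^{-n-1}\bigl(2T^n\ell(s)-T^{n+1}\ell(s)\bigr)=\ell(s).
\end{equation}
The series converges absolutely because $|T^n\ell(s)|$ grows at most linearly in $n$. Identity \eqref{eq:resolvent} is what allows a step function to produce the function $h$, whose jumps may be dense.

Apply Lemma~\ref{lem:sim} to
\begin{equation}\label{eq:gstep}
g(x,y):=\ell(x_1-y_1)+\bigl[\ell(x_2-y_0)-\lfloor x_2-y_1\rfloor\bigr]+\bigl[\lfloor x_0-y_2\rfloor-\chi(x_1-y_2)\bigr].
\end{equation}
By \eqref{eq:window} and \eqref{eq:phi}, $\varphi$ is a step function with the required discontinuity set and tails. The function $g$ has period $1$ in each of the variables $x_1,x_2,y_1,y_2$. We may therefore give these variables arbitrary real values, with the understanding that they are reduced modulo $1$ to obtain points of $\X_t^\circ$ and $\Y^\circ$. Fix $t\in[0,1)$, and let $\eps\in(0,1)$.

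\emph{Step 1: what the players can guarantee.} Let $\sigma^\eps\in\P(\X_t^\circ)$ be the law of $(t,\,t+\eps+Z,\,0)$. For $y\in\Y$, let $\bar y_1\in(0,1]$ be congruent to $y_1$ modulo $1$. By \eqref{eq:resolvent},
\[
\hat g(\sigma^\eps,y)=\E\ell(t+\eps+Z-\bar y_1)+\bigl[\ell(-y_0)+1\bigr]+\bigl[\lfloor t-y_2\rfloor-\ell(t+\eps-y_2)\bigr].
\]
Both brackets are nonpositive, the first one because $y_0\ge0$. Hence
\begin{equation}\label{eq:stepI}
\hat g(\sigma^\eps,y)\le h(t+\eps-\bar y_1)\le h(t+\eps).
\end{equation}
Let $\tau^\eps\in\P(\Y^\circ)$ be the law of $(0,\,\eps,\,\eps-Z)$. For $x\in\X_t$, again by \eqref{eq:resolvent},
\[
\hat g(x,\tau^\eps)=\ell(x_1-\eps)+\bigl[\ell(x_2)-\lfloor x_2-\eps\rfloor\bigr]+\bigl[h(x_0-\eps)-\ell(x_1-\eps)\bigr]\ge h(t-\eps).
\]
Letting $\eps\downarrow0$ in Lemma~\ref{lem:sim}(a,b), we obtain $\uv(t)\le h(t)$ and $\lv(t)\ge h(t-)$.

\emph{Step 2: Player II cannot do better.} Let $\nu$ be any strategy of Player II, and take $\tau$ from Lemma~\ref{lem:sim}(d). Then $\hat c_t^\flat(\nu)\le\int\hat g(\sigma^\eps,y)\,\tau(dy)$ for every $\eps$. By \eqref{eq:stepI} and the right-continuity of $h$,
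\begin{equation}\label{eq:stepII}
\hat c^\flat_t(\nu)\le\int h(t-\bar y_1)\,\tau(dy)\le h(t-).
\end{equation}

\emph{Step 3: Player I cannot do better.} Let $\mu$ be any strategy of Player I, and take $\sigma$ from Lemma~\ref{lem:sim}(c). The function
\[
d(s):=\lfloor t+s\rfloor-\int\chi(x_1+s)\,\sigma(dx)
\]
is bounded and has period $1$. By \eqref{eq:resolvent} and Fubini's theorem, $\E d(Z)=h(t)-\int\ell(x_1)\,\sigma(dx)$. For $s\in\R$ and $y=(0,\eps,-s)$, the first bracket in \eqref{eq:gstep} is nonnegative. Since $x_0\ge t$ on $\X_t$,
\[
\hat c^\sharp(\mu)\ge\hat g(\sigma,y)\ge\int\ell(x_1-\eps)\,\sigma(dx)+d(s).
\]
Let $\eps\downarrow0$, use the left-continuity of $\ell$, and take the supremum in $s$. This yields
\begin{equation}\label{eq:stepIII}
\hat c^\sharp(\mu)\ge h(t)+\sup_{s\in\R}d(s)-\E d(Z)\ge h(t).
\end{equation}
Steps 1--3 and \eqref{eq:four} show that $v^\flat(t)=h(t-)$ and $v^\sharp(t)=h(t)$.

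\emph{Step 4: absence of solutions.} Let $\Theta$ contain an irrational number $\theta$. The points $n\theta$, $n=0,1,\dots$, are atoms of $Z$, and they are dense modulo $1$. Thus $h$ is strictly increasing. Since $\bar y_1>0$, the last inequality in \eqref{eq:stepII} is strict.

The integral in the definition of $d$ is left-continuous in $s$. So the left limit of $d$ at the point $-t$ equals $d(-t)-1$, and $d\le\sup d-1/2$ on some nonempty open interval. With positive probability $Z$ falls in this interval modulo $1$. Hence $\E d(Z)<\sup d$, and the last inequality in \eqref{eq:stepIII} is also strict. Therefore no strategy attains $v^\flat(t)$ or $v^\sharp(t)$.
\end{proof}

\end{document}
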